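# Global Optimality in k-means Clustering without Enumerating All Voronoi Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $d$ and $k$, the known general algorithms for exact k-means clustering of $n$ points in $\mathbb R^d$ enumerate all Voronoi partitions, in $O(n^{dk+1})$ or $O(n^{(d+1)(k-1)+1})$ operations. We give a deterministic algorithm that needs $n^{d(k-1)}\log^{O(1)}n$ operations on every input. We also show that the worst-case number of Voronoi partitions is $\Theta(n^{d(k-1)+\min(d,k-2)})$ for $d\ge2$, so no implementation of the enumeration can match this time once $k\ge3$. Finally, if some optimal clustering has no cluster with more than $n/K$ points, a second algorithm attains the exponent $d(k-0.6K^{1/(2d)})$.

## 1 Introduction

Let $S\subset\mathbb R^d$ be a set of $n$ observations and let $k<n$. For a non-empty $A\subseteq S$, write

$$\mu(A)=\frac1{|A|}\sum_{p\in A}p,\qquad f(A)=\sum_{p\in A}\|p-\mu(A)\|^2 .$$

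The k-means problem asks for a partition $S_1,\dots,S_k$ of $S$ that minimizes $\sum_i f(S_i)$. We denote the minimum by $\mathrm{OPT}$.

In practice one runs Lloyd's heuristic [10], which may stop at a local optimum. Finding the global optimum is NP-hard for $k=2$ [1] and for $d=2$ [11]. When both parameters are fixed, Inaba, Katoh and Imai [9] find it in $O(n^{dk+1})$ operations by listing the partitions induced by Voronoi diagrams. Gómez, Tîrnăucă, Balcázar, Montaña and Castillo Villar [6, Theorem 5] linearize this enumeration. They obtain $O(n^{(d+1)(k-1)})$ candidates at a cost of $O(n)$ each, which is better when $k\le d$.

Recent papers still treat the bound of [9] as the benchmark [4, 5]. Bai, Fomin and Xu [4] improve it in the plane, for large $k$, to $n^{O(k/(\log k)^{2/3})}$. They also show that, for $d\ge3$, an exponent $o(dk)$ would give an algorithm with sublinear exponent for finding cliques. The algorithms of [3, 15] are subexponential in $n$ and address unbounded $k$.

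Here we lower the exponent to $d(k-1)$, with no assumption on the data (Theorem 1). Up to logarithms, this gains a factor $n^{\min(d+1,k)}$ over the better of the two general bounds. The table shows some exponents of $n$.

| $(d,k)$ | time in [9] | time in [6] | number of Voronoi partitions | time in Theorem 1 |
|---|---|---|---|---|
| (2, 3) | 7 | 7 | 5 | **4** |
| (3, 3) | 10 | 9 | 7 | **6** |
| (3, 5) | 16 | 17 | 15 | **12** |
| (10, 12) | 121 | 122 | 120 | **110** |

The algorithm guesses only the $k-1$ hyperplanes that bound the largest cluster. They determine its centroid, whose mirror images are the other centroids. On the line, this is the step behind the shooting method of Lloyd and Max [10, 14]. Reflections are also a classical way to recover the sites of a Voronoi diagram [2]. Our contribution is to show that, in any dimension, about $n^d$ choices per hyperplane recover the whole optimal partition exactly.

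We then show that the saving in the exponent grows without bound when the observations are spread over many clusters (Theorem 2). This rests on a bound on the number of nearly optimal positions of the centroids.

## 2 Preliminaries

Throughout, $d\ge2$ and $k\ge2$ are fixed, and implied constants may depend on them. The notation $\tilde O$ hides powers of $\log n$. We count arithmetic operations, square roots and comparisons on real numbers.

The *Voronoi partition* of $c=(c_1,\dots,c_k)\in\mathbb R^{dk}$ sends each observation to its closest $c_i$, with ties going to the smallest index. The function

$$F(c)=\sum_{p\in S}\min_i\|p-c_i\|^2$$

has minimum $\mathrm{OPT}>0$. We use two standard identities, in which $A$ and $B$ are disjoint and non-empty:

$$\sum_{p\in A}\|p-y\|^2=f(A)+|A|\,\|y-\mu(A)\|^2, \tag{1}$$

$$f(A\cup B)=f(A)+f(B)+\frac{|A||B|}{|A|+|B|}\|\mu(A)-\mu(B)\|^2. \tag{2}$$

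By (2), an optimal partition has no empty cluster.

### 2.1 Counting Voronoi Partitions

We first determine how far the approach of [6, 9] can go. The upper bound below comes from those papers.

**Proposition 1.** *Let $r=d(k-1)+\min(d,k-2)$. The maximum number of Voronoi partitions of an $n$-point set in $\mathbb R^d$ is $\Theta(n^r)$.*

*Proof.* The bound $O(n^{dk})$ is in [9]. After the change of variables of [6], a Voronoi partition is determined by the signs of $O(n)$ homogeneous linear forms in $(d+1)(k-1)$ variables. These have $O(n^{(d+1)(k-1)-1})$ sign vectors. The smaller of the two exponents is $r$.

For the lower bound, take $c_1=0$ and distinct unit vectors $c_2,\dots,c_k$, no two opposite, whose affine hull has dimension $\min(d,k-2)$. Call $p\in\mathbb R^d$ an *$ij$-point* if its closest sites are exactly $c_i$ and $c_j$. The $ij$-points form a relatively open subset of the bisector.

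The point $c_j/2$ is a $1j$-point. If $jl$ is an edge of a minimum spanning tree of $c_2,\dots,c_k$, then $t(c_j+c_l)$ is a $jl$-point for large $t$. Indeed, for any other $h\ge2$, one of $c_h\cdot c_j$ and $c_h\cdot c_l$ is at most $c_j\cdot c_l$, and the other is less than 1.

For $v\in\mathbb R^{dk}$ put $e_i(p)=(p-c_i)\cdot v_i$. To each $ij$-point $p$ attach the linear form $\ell_p(v)=e_i(p)-e_j(p)$. Suppose that all these forms vanish at $v$. Then there are numbers $\gamma_j$ such that, identically in $p$,

$$e_j(p)-e_1(p)=\gamma_j\,(p\cdot c_j-\tfrac12).$$

The bisector of a tree edge $jl$ contains the origin, so $\gamma_j=\gamma_l$. Hence all the $\gamma_j$ have a common value $\gamma$. Taking $p=c_j$ gives $c_j\cdot v_1=-\gamma/2$, so $v_1$ is orthogonal to all $c_j-c_l$ with $j,l\ge2$. Moreover, $v_1$ determines $\gamma$ and $v_j=v_1+\gamma c_j$. The common kernel thus has dimension at most $d-\min(d,k-2)$, and there are $r$ independent forms $\ell_{p_1},\dots,\ell_{p_r}$.

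Draw disjoint short segments through the $p_s$, each perpendicular to its bisector. For $c'$ near $c$, only two sites compete for the $s$-th segment, and their bisector crosses it at a position $t_s(c')$. The differential of $t_s$ at $c$ is a non-zero multiple of $\ell_{p_s}$. Therefore the image of $(t_1,\dots,t_r)$ contains a product of $r$ intervals. Placing at least $\lfloor n/r\rfloor$ observations in each interval gives at least $\lfloor n/r\rfloor^r/k!$ partitions. □

### 2.2 Approximation and Range Searching

We need two deterministic results of Matoušek.

**Fact 1 ([13]).** *A tuple $z$ with $F(z)\le2\,\mathrm{OPT}$ can be computed in $O(n\log^kn)$ operations.*

**Fact 2 ([12]).** *A set of $n$ weighted points in $\mathbb R^d$ can be preprocessed in $\tilde O(n^d)$ operations so that the total weight in any query simplex is found in $\tilde O(1)$ operations.*

Inside a box containing $S$, the indicator of a region given by $O(1)$ strict or weak linear inequalities is a signed sum of indicators of $O(1)$ closed simplices. Fact 2 therefore gives the number and the sum of the observations in such a region. By (1), we can then evaluate both $F(c)$ and the cost of the Voronoi partition of $c$ in $\tilde O(1)$ operations.

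## 3 Global Optimum Clustering

Fix any optimal partition $S_1,\dots,S_k$, numbered so that $S_1$ is a largest cluster. Put

$$n_i=|S_i|,\quad q_i=\mu(S_i),\quad D_{ij}=\|q_i-q_j\|,\quad \rho_i=\sqrt{\mathrm{OPT}/n_i},\quad \lambda=\Big\lceil\sqrt{2dk(1+\ln n)}\Big\rceil .$$

Both algorithms rely on three lemmas, whose methods are known. The first is a merge-and-split argument, as in [3, 15]. The second is Hartigan's transfer criterion [8, 16] applied to a group of points; see [3] for a related estimate. The third locates the centroids near an approximate solution, as in [7].

**Lemma 1.** *For all $i\ne j$, $D_{ij}\ge\rho_i/\lambda$.*

*Proof.* By (2), merging $S_i$ and $S_j$ raises the cost by at most $n_iD_{ij}^2$. One of the resulting clusters, $A$, has $f(A)\ge\mathrm{OPT}/k$. Translate so that $\mu(A)=0$.

Along some coordinate axis, suitably oriented, the positive coordinates $x_1\ge x_2\ge\dots$ of the points of $A$ satisfy $\sum_tx_t^2\ge f(A)/(2d)$. Since $\sum_{t\le n}1/t\le1+\ln n$, some $t$ has $tx_t^2\ge\mathrm{OPT}/\lambda^2$. By (1), splitting off the first $t$ points saves at least $tx_t^2$. We again have $k$ clusters, so optimality forces $n_iD_{ij}^2\ge\mathrm{OPT}/\lambda^2$. □

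**Lemma 2.** *Let $i\neq j$, and let $T\subseteq S_i$ have $t\ge1$ points and mean $m$. Then*

$$\|m-q_j\|-\|m-q_i\|\ \ge\ \frac{t}{t+\min(n_i,n_j)}\cdot\frac{D_{ij}}4 .$$

*In particular, $\|p-q_j\|-\|p-q_i\|\ge D_{ij}/(4n)$ for every $p\in S_i$.*

*Proof.* Let $s=t/(t+\min(n_i,n_j))$. If $t<n_i$, then by (2) moving $T$ to $S_j$ changes the cost by

$$\frac{tn_j}{n_j+t}\|m-q_j\|^2-\frac{tn_i}{n_i-t}\|m-q_i\|^2 .$$

This is non-negative, so $\|m-q_i\|^2\le(1-s)\|m-q_j\|^2$. The same inequality holds if $t=n_i$, since then $m=q_i$. Thus $\|m-q_i\|\le(1-s/2)\|m-q_j\|$. The triangle inequality gives $\|m-q_j\|\ge D_{ij}/2$, and the claim follows. □

**Corollary 1.** *If $\|y_i-q_i\|\le\rho_i/(16\lambda n)$ for all $i$, then the Voronoi partition of $y$ is $S_1,\dots,S_k$.*

*Proof.* For $p\in S_i$ and $j\ne i$, Lemmas 1 and 2 give $\|p-y_j\|-\|p-y_i\|\ge D_{ij}/(4n)-2D_{ij}/(16n)>0$. □

A *frame* is a list of $k$ pairs $(z_i,\sigma_i)$ with $z_i\in\mathbb R^d$ and $\sigma_i>0$. It is *correct* if $\sigma_i\le\rho_i<2\sigma_i$ and $\|z_i-q_i\|\le5\sigma_i$ for all $i$.

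**Lemma 3.** *In $\tilde O(n)$ operations one can list $O(\log^kn)$ frames that include a correct frame for every optimal partition.*

*Proof.* Let $Z$ be the set of centers from Fact 1, and let $\Phi\le2\,\mathrm{OPT}$ be its cost. Try all $z_i\in Z$ and all $\sigma_i=2^{-t}\sqrt\Phi$ with integer $0\le t\le\lceil\log_2n\rceil$. Since $\sqrt{\Phi/(2n)}\le\rho_i\le\sqrt\Phi$, some $\sigma_i$ satisfies $\sigma_i\le\rho_i<2\sigma_i$. Taking the quadratic mean over $p\in S_i$ of $\operatorname{dist}(q_i,Z)\le\|p-q_i\|+\operatorname{dist}(p,Z)$ gives $\operatorname{dist}(q_i,Z)\le(1+\sqrt2)\rho_i\le5\sigma_i$. □

### 3.1 Arbitrary Cluster Sizes

Corollary 1 and Lemma 3 already allow a search over $k$ grids of $\tilde O(n^d)$ points each. The next lemma makes one of these grids almost free.

**Lemma 4.** *Let $\|a-q_1\|\le\rho_1/(4\lambda)$. For $j\ge2$, let $a_j$ be the mirror image of $a$ in the bisector of $q_1$ and $q_j$, and let $\|b_j-a_j\|\le\rho_j/(32\lambda n)$. Then*

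$$S_1=\{p\in S:\ \|p-a\|\le\|p-b_j\|\text{ for all }j\ge2\}. \tag{3}$$

*Moreover, the mirror image $y_j$ of $q_1$ in the bisector of $a$ and $b_j$ satisfies $\|y_j-q_j\|\le\rho_j/(16\lambda n)$.*

*Proof.* Fix $j$ and write $D=D_{1j}$ and $e=\|b_j-a_j\|$. By Lemma 1,

$$\|a_j-q_j\|=\|a-q_1\|\le D/4,\qquad e\le D/(32n).$$

Hence $a-a_j=\kappa(q_1-q_j)$ with $\kappa\ge1/2$, and $b_j\ne a$. The pairs $(a,a_j)$ and $(q_1,q_j)$ have the same bisector. Thus, for every $p$,

$$\|p-a_j\|^2-\|p-a\|^2=\kappa\big(\|p-q_j\|^2-\|p-q_1\|^2\big).$$

Since $\|p-q_j\|+\|p-q_1\|\ge D$, we also have

$$\|p-a_j\|+\|p-a\|\le\tfrac32\big(\|p-q_j\|+\|p-q_1\|\big).$$

Dividing, we see that $\|p-a_j\|-\|p-a\|$ has the sign of $\|p-q_j\|-\|p-q_1\|$ and at least a third of its absolute value. By Lemma 2, it is at least $D/(12n)$ on $S_1$ and at most $-D/(12n)$ on $S_j$. Replacing $a_j$ by $b_j$ changes it by at most $D/(32n)$. So the $j$-th inequality in (3) holds throughout $S_1$ and fails throughout $S_j$. This proves (3).

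Let $R$ and $R'$ be the linear reflections with normals $a-a_j$ and $a-b_j$, and let $\theta$ be the angle between these normals. Then $\|R-R'\|=2\sin\theta\le2e/\|a-a_j\|\le4e/D$. Since

$$q_j=a_j+R(q_1-a),\qquad y_j=b_j+R'(q_1-a),$$

we get $\|y_j-q_j\|\le e+(4e/D)(D/4)=2e$. □

Let $\Gamma(z,u,v)$ denote a grid of $O((u/v)^d)$ points that comes within distance $v$ of every point of the ball with center $z$ and radius $u$.

**Algorithm 1** Search by Reflection

```
for all frames (z_i, σ_i) listed by Lemma 3 do
  for all a in Γ(z_1, 5σ_1, σ_1/(4λ)) do
    for all (b_2,...,b_k), b_j in Γ(z_j, 6σ_j, σ_j/(32λn)), b_j ≠ a do
      A := {p in S : |p − a| ≤ |p − b_j| for all j}
      if A is not empty then
        y_1 := μ(A)
        y_j := mirror image of y_1 in the bisector of a, b_j (j = 2..k)
        evaluate the Voronoi partition of (y_1,...,y_k)
return the cheapest partition evaluated
```

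**Theorem 1.** *For every set $S\subset\mathbb R^d$ of cardinality $n$, Algorithm 1 examines*

$$O\big(n^{d(k-1)}\log^{k+dk/2}n\big)$$

*partitions, and every optimal partition is among them. It finds the global optimum in $\tilde O(n^{d(k-1)})$ operations.*

*Proof.* There are $O(\log^kn)$ frames, $O(\lambda^d)$ choices of $a$, and $O((\lambda n)^d)$ choices of each $b_j$. The set $A$ is never listed, since only its size and sum are needed. After the $\tilde O(n^d)$ preprocessing of Section 2.2, each choice costs $\tilde O(1)$ operations.

Take a correct frame. Some grid point $a$ has $\|a-q_1\|\le\rho_1/(4\lambda)$. As $S_1$ is a largest cluster, $\rho_1\le\rho_j<2\sigma_j$. Hence $\|a_j-q_j\|\le\sigma_j$ and $\|a_j-z_j\|\le6\sigma_j$, so some grid points $b_j$ satisfy the hypothesis of Lemma 4. For this choice $A=S_1$ and $y_1=q_1$. By Lemma 4 and Corollary 1, the partition evaluated is $S_1,\dots,S_k$. □

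For $k=2$ the exponent equals that of Proposition 1. For every $k\ge3$ it is strictly smaller. Scanning $S$ instead of using Fact 2 gives an algorithm with near-linear memory and $\tilde O(n^{d(k-1)+1})$ operations.

### 3.2 No Dominant Cluster ($n_i\le n/K$)

Assume now that $n_i\le n/K$ for all $i$, where $K\le k$ is a given positive integer. Put

$$\tau=\frac{d}{\sqrt e}\,K^{1/(2d)}>0.606\,dK^{1/(2d)}.$$

We show that the near-minimizers of $F$ close to $q=(q_1,\dots,q_k)$ behave like a set of codimension at least $\tau$. The reason is that each off-diagonal block of the Hessian of $F$ is a positive semidefinite matrix times a reflection, and so has non-positive determinant. We begin with the algebraic consequence.

**Lemma 5.** *Let $P$ be a symmetric positive semidefinite matrix with $d\times d$ blocks $P_{ij}$, $1\le i,j\le k$. Let $0\le\alpha_i\le1/K$ with $\sum_i\alpha_i=1$, and let the $R_{ij}$ be orthogonal matrices. If*

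$$\det P_{ij}\le0\ \ (i\ne j),\qquad \sum_j\sqrt{\alpha_j}\,P_{ij}R_{ij}=\sqrt{\alpha_i}\,I\ \ (1\le i\le k), \tag{4}$$

*then $\operatorname{tr}P\ge\tau$.*

*Proof.* Let $A=P^{1/2}$ have block columns $A_i$, so that $P_{ij}=A_i^TA_j$. Let $Y_i$ be the block column $(\sqrt{\alpha_j}R_{ij})_j$. Then $Y_i^TY_i=I$ and $A_i^TAY_i=\sqrt{\alpha_i}I$. Consequently

$$A_i^TPA_i\succeq A_i^TAY_iY_i^TAA_i=\alpha_iI .$$

From now on consider only indices with $\alpha_i>0$. For these, $A_i$ has rank $d$. Let $\omega_i\in\bigwedge^d\mathbb R^{dk}$ be the exterior product of its columns, normalized to unit length. By the Cauchy–Binet formula, $\omega_i\cdot\omega_j$ has the sign of $\det P_{ij}$, and

$$\omega_i^T\big(\textstyle\bigwedge^dP\big)\omega_i=\dfrac{\det(A_i^TPA_i)}{\det P_{ii}}\ \ge\ \Big(\dfrac{d\alpha_i}{t_i}\Big)^d,\qquad t_i=\operatorname{tr}P_{ii}.$$

The Gram matrix of the $\omega_i$ is $I-N$, where $N$ has non-negative entries. Since $I-N\succeq0$, we have $|v^TNv|\le|v|^TN|v|\le\|v\|^2$, with $|v|$ taken entrywise. So the Gram matrix has norm at most 2, and $\sum_i\omega_i\omega_i^T\preceq2I$. With $t=\operatorname{tr}P$, this gives

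$$d^d\sum_i(\alpha_i/t_i)^d\le2\operatorname{tr}\textstyle\bigwedge^dP\le 2t^d/d! .$$

On the other hand, $K\alpha_i\le1$ and Jensen's inequality give

$$\sum_i(\alpha_i/t_i)^d\ge K\sum_i\alpha_i(t_i/\alpha_i)^{-d}\ge Kt^{-d}.$$

Hence $t^{2d}\ge Kd^dd!/2\ge Kd^{2d}e^{-d}$. □

Use coordinates $x\in\mathbb R^{dk}$ defined by $c_i=q_i+\rho_ix_i$, and set

$$G(x)=F(c)/\mathrm{OPT}-1,\qquad\zeta=\lambda^{-2}.$$

By (1), $0\le G(x)\le\|x\|^2$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $S$.

**Lemma 6.** *Let $n^{-2}\le\delta\le\zeta/4$. Let $X$ be a set of points with $\|x\|\le\zeta/4$ and $G(x)\le\delta^2$, at mutual distances at least $\delta/(2\sqrt{dk})$. Then $|X|\le\delta^{\tau-dk}n^{o(1)}$.*

*Proof.* Let $B$ be the ball $\|x\|<\zeta$, and let $\varepsilon=1/\lambda=o(1)$. By Lemma 1, on $B$ we have $\|c_i-q_i\|\le\varepsilon D_{ij}$ for all $j\ne i$.

*Step 1: smoothing.* In the definition of $G$, replace each minimum of the numbers $u_i=\|p-c_i\|^2$ by the concave function

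$$-\eta\ln\Big(\frac1k\sum_ie^{-u_i/\eta}\Big),$$

and call the result $g$. Here $\eta>0$ is chosen sufficiently small in terms of $S$. In particular, $G\le g\le G+n^{-4}$ everywhere. Put

$$\pi_{pi}=\frac{e^{-u_i/\eta}}{\sum_je^{-u_j/\eta}},\qquad m_i=\sum_{p\in S}\pi_{pi}.$$

We claim that $m_i=(1+o(1))n_i$ on $B$. For $j\ne i$, the points $p\in S_i$ with $\pi_{pj}>n^{-2}$ lie in the halfspace $u_j-u_i\le2\eta\ln n$. So does their mean $m$, if there are any. For small $\eta$ this implies $\|m-q_j\|-\|m-q_i\|\le3\varepsilon D_{ij}$. By Lemma 2, there are only $O(\varepsilon)\min(n_i,n_j)$ such points. The other points of $S_i$ contribute at most $1/n$ to $m_j$. This proves the claim.

The tangent inequality for the concave function above now gives, for $x\in B$ and all $v$,

$$0\le g(x+v)\le g(x)+\nabla g(x)\cdot v+(1+o(1))\|v\|^2. \tag{5}$$

Minimizing over $v$, we obtain

$$\|\nabla g(x)\|^2\le(4+o(1))\,g(x). \tag{6}$$

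*Step 2: averaging.* Put $h(x)=1-\|x\|^2/\zeta^2$ and $W=-2dk\ln h$. For $\beta\ge1$ define

$$V=\beta g+W,\qquad J(\beta)=\int_Be^{-V}dx .$$

Let $\mathbb E$ denote expectation under the density $e^{-V}/J(\beta)$, and suppose that $\zeta^{-6}\le\beta\le n^4$.

Integrating over $\|x\|\le\beta^{-1/2}$ shows that $J(\beta)=\Omega(\beta^{-dk/2})$. Thus

$$\mathbb E\,h^{-2dk}\le\operatorname{vol}(B)/J(\beta)=O(\beta^{dk/2}),$$

and Jensen's inequality gives $\mathbb E\,h^{-2}=O(\sqrt\beta)$. Both $\|\nabla W\|^2$ and $\|\nabla^2W\|$ are $O(\zeta^{-2}h^{-2})$, so their expectations are $O(\zeta\beta)=o(\beta)$.

Extended by zero, $e^{-V}$ is a $C^2$ function with compact support. Its second derivatives therefore integrate to zero, which is the usual Fisher information identity $\mathbb E[\nabla V\nabla V^T]=\mathbb E\nabla^2V$. Hence

$$P:=\frac1{2\beta}\mathbb E[\nabla V\nabla V^T]=H+o(1),\qquad\text{where }H=\tfrac12\mathbb E\nabla^2g . \tag{7}$$

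The matrix $P$ is positive semidefinite.

*Step 3: the blocks of $P$.* For $i\ne j$, put

$$w_{pij}=\frac{2\pi_{pi}\pi_{pj}}\eta,\qquad T_{ij}=\mathbb E\sum_pw_{pij}(c_i-p)(c_i-p)^T\succeq0 .$$

Differentiating $g$ twice gives

$$n_iH_{ii}+\sum_{j\ne i}T_{ij}=(\mathbb E\,m_i)I,\qquad \sqrt{n_in_j}\,H_{ij}=\mathbb E\sum_pw_{pij}(c_i-p)(c_j-p)^T. \tag{8}$$

By (7) and the first identity, $P$ is bounded and $\operatorname{tr}T_{ij}=O(n_i)$.

Let $R_{ij}$ be the linear reflection with normal $q_i-q_j$, and let $R_{ii}=I$. If $p$ is farther than $\varepsilon D_{ij}$ from the bisector of $c_i$ and $c_j$, then $w_{pij}\le(2/\eta)e^{-\varepsilon D_{ij}^2/\eta}$. For small $\eta$, such terms contribute $O(1/n)$ in total to each sum above. For the remaining terms, $\|c_i-p\|\ge D_{ij}/3$, and $c_i-c_j$ makes an angle $O(\varepsilon)$ with $q_i-q_j$. Reflecting in the bisector therefore gives

$$c_j-p=R_{ij}(c_i-p)+O(\varepsilon)\|c_i-p\|.$$

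It follows that $\operatorname{tr}T_{ij}\le2\operatorname{tr}T_{ji}+O(1/n)$, so $\operatorname{tr}T_{ij}=O(\min(n_i,n_j))$. Substituting in (8) and using (7),

$$P_{ij}=\frac{T_{ij}}{\sqrt{n_in_j}}R_{ij}+o(1)\qquad(i\ne j).$$

Since $\det R_{ij}=-1$, we get $\det P_{ij}\le o(1)$. With $\alpha_i=n_i/n$, we also get

$$\sum_j\sqrt{\alpha_j}P_{ij}R_{ij}=\sqrt{\alpha_i}\Big(H_{ii}+\frac1{n_i}\sum_{j\ne i}T_{ij}\Big)+o(1)=\sqrt{\alpha_i}\,I+o(1).$$

The data $(P,\alpha,R)$ range over a compact set, and every limit point as $n\to\infty$ satisfies (4). By Lemma 5, $\operatorname{tr}P\ge\tau-o(1)$, uniformly in $S$ and $\beta$.

*Step 4: counting.* We have $\beta\nabla g=\nabla V-\nabla W$, with $\mathbb E\|\nabla V\|^2=2\beta\operatorname{tr}P$ and $\mathbb E\|\nabla W\|^2=o(\beta)$. Thus $\beta\,\mathbb E\|\nabla g\|^2\ge2\tau-o(1)$. By (6),

$$-\frac{\mathrm d\ln J}{\mathrm d\ln\beta}=\beta\,\mathbb E\,g\ \ge\ \frac\tau2-o(1).$$

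Integrating from $\zeta^{-6}=O(\log^6n)$ gives $J(\beta)\le\beta^{-\tau/2}n^{o(1)}$ for $\zeta^{-6}\le\beta\le n^4$. The same bound holds for $1\le\beta\le\zeta^{-6}$, because $J=O(1)$.

Take $\beta=\delta^{-2}$. The open balls of radius $\delta/(4\sqrt{dk})$ around the points of $X$ are disjoint. On each of them $h\ge3/4$, and $g=O(\delta^2)$ by (5) and (6). Therefore $|X|\,\delta^{dk}=O(J(\delta^{-2}))\le\delta^\tau n^{o(1)}$. □

Lemma 6 shows that a search by repeated subdivision need only keep a limited number of cubes. Given a frame, we identify $u\in[-5,5]^{dk}$ with the centers $c_i=z_i+\sigma_iu_i$. Set

$$M=\Big\lceil n^{d(k-0.605K^{1/(2d)})}\Big\rceil .$$

**Algorithm 2** Search by Subdivision

```
for all frames listed by Lemma 3 do
  cut [−5,5]^(dk) into O(ζ^(−dk)) equal cubes of diameter at most ζ/4
  for all such cubes Q do
    L := {Q}
    while the cubes in L have diameter greater than 1/(16λn) do
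      replace each cube in L by its 2^(dk) subcubes of half the side
      keep in L at most M cubes, those with smallest F at the midpoint
    evaluate the Voronoi partition of the midpoint of each cube in L
return the cheapest partition evaluated
```

**Theorem 2.** *Let $S\subset\mathbb R^d$ have cardinality $n$, and suppose that some optimal partition has no cluster with more than $n/K$ points. Given $K$, the global optimum can be found in*

$$O\Big(n^{d\left(k-0.6K^{1/(2d)}\right)}\Big)$$

*operations.*

*Proof.* Inputs of bounded size are solved by exhaustive search, so let $n$ be large. Algorithm 2 performs $\tilde O(M+n^d)$ operations, which is within the stated bound.

In a correct frame, $q$ corresponds to a point of $[-5,5]^{dk}$. Passing from $u$ to $x$ multiplies distances by a factor between $1/2$ and 1. Take an initial cube $Q$ containing $q$, and a nested sequence of subcubes containing $q$.

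The member of this sequence with diameter $\delta$ has $G\le\delta^2$ at its midpoint. At every level $\delta>1/(32\lambda n)\ge n^{-2}$. By Lemma 6, the number of subcubes of $Q$ at this level whose midpoint is at least as good is at most

$$\delta^{\tau-dk}n^{o(1)}\le n^{dk-\tau+o(1)}<M .$$

So no member of the sequence is discarded. The last midpoint satisfies $\|x\|\le1/(16\lambda n)$, and by Corollary 1 its Voronoi partition is optimal. □

Theorem 2 improves on Theorem 1 as soon as $K>(25/9)^d$.

### 3.3 An Example of the Reflection Step

Let $k=3$ and

$$S=\{(-1,0),(1,0),(9,0),(11,0),(0,9),(0,11)\}.$$

Take $a=(1,1)$, $b_2=(9,1)$ and $b_3=(1,9)$. None of these points is a centroid, but the two bisectors are the lines on which the first or the second coordinate equals 5. They cut out $A=\{(-1,0),(1,0)\}$, so $y_1=(0,0)$. Reflecting gives $y_2=(10,0)$ and $y_3=(0,10)$, the other two optimal centroids. The error in $a$ has cancelled, which is why a coarse grid suffices for $a$.

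## 4 Conclusion

The k-means global optimum can be computed in $\tilde O(n^{d(k-1)})$ operations on every input. For $d\ge2$ and $k\ge3$, this is polynomially fewer than the worst-case number of Voronoi partitions. When all optimal clusters have $O(n/k)$ points, with an absolute constant, the exponent drops to $dk-\Omega(dk^{1/(2d)})$.

We have not proved this larger saving for arbitrary cluster sizes. We also leave open whether an exponent $(1-c)dk$ is possible for an absolute constant $c>0$ and all $d,k\ge3$.
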